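# Continuous DR-submodular Maximization: The Optimal Ratio from Polylogarithmically Many Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian, Levy, Krause and Buhmann gave a $1/e$ approximation for maximizing a non-monotone DR-submodular function over a down-closed convex set. Chen, Gao, Lin, Sun and Zhang recently identified the best possible constant $\chi\in[0.4641,0.4705]$. For each fixed $\varepsilon$, their algorithm reaches $\chi-\varepsilon$ in dimension $n$ with $\tilde O_\varepsilon(n^6)$ objective queries and $\tilde O_\varepsilon(n^{19})$ linear maximizations.

We reach $\chi-\varepsilon$ with $\mathrm{poly}(\log n,1/\varepsilon)$ gradient queries and $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ linear maximizations. No smoothness constant enters the bounds. As consequences, polynomially many queries give the ratio $\chi+1/(4n^2)$, so the threshold itself is attained, and submodular set functions admit a $(\chi-\varepsilon)$ approximation over matroids in polylogarithmically many adaptive rounds. The algorithm samples from two distributions that depend only on $n$ and $\varepsilon$. They are computed once, by a linear program whose size is quasi-polynomial in $n$ for fixed $\varepsilon$.

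## 1 Introduction

A guarantee for DR-submodular maximization consists of an approximation ratio and the number of oracle calls needed to approach it. The Frank-Wolfe variant of Bian et al. [5] has ratio $1/e$, with leading error $LD^2/(2K)$ after $K$ gradients. Here $L$ is the smoothness constant and $D$ is the diameter of the constraint set.

The ratio was later raised to $0.401$ [6], $4/9$ [2] and $2\sqrt3-3$ [1]. Chen et al. [8] then defined a constant $\chi$ and proved that, for every fixed $\varepsilon>0$, the ratio $\chi-\varepsilon$ is achievable in polynomial time, while $\chi+\varepsilon$ requires exponentially many queries.

This settles the constant, but not the cost of approaching it. The bounds of [8] are polynomials of high degree in $n$. They are not claimed to be polynomial in $1/\varepsilon$, and they do not decide whether $\chi$ itself is achievable. Our contributions are as follows.

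- We prove a local-global relation with coefficient $\chi$ and error $O(\varepsilon)$, whose gradient weights are only $\mathrm{poly}(\log n,1/\varepsilon)$.
- We give a two-phase algorithm that turns this relation into a $(\chi-\varepsilon)$ approximation with $\mathrm{poly}(\log n,1/\varepsilon)$ gradients, for every down-closed convex set.
- We deduce a ratio strictly above $\chi$ with polynomially many queries, and the ratio $\chi-\varepsilon$ over matroids with polylogarithmic adaptivity.

| | Ratio | Objective queries | Linear maximizations |
|---|---|---|---|
| [5] | $1/e$, leading error $LD^2/(2K)$ | $K$ | $K$ |
| [1] | $2\sqrt3-3-\varepsilon$ | $\mathrm{poly}(n,1/\varepsilon)$ | $\mathrm{poly}(n,1/\varepsilon)$ |
| [8] | $\chi-\varepsilon$, fixed $\varepsilon$ | $O_\varepsilon(n^6\log^2n)$ | $O_\varepsilon(n^{19}\log^6n)$ |
| Theorem 1 | $\chi-\varepsilon$ | $\mathrm{poly}(\log n,1/\varepsilon)$ | $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ |
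| Corollary 1 | $\chi+1/(4n^2)$ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$, over slices |

These are improvements in oracle complexity, the measure in which $\chi$ is optimal. Running time is discussed at the end of Section 4.

### 1.1 Problem Statement

**Notation.** Inequalities between vectors and the operations $\vee,\wedge,\odot$ (maximum, minimum, product) act coordinatewise. We write $a_+=a\vee0$ and $a_-=(-a)\vee0$.

A function on a cube is *DR-submodular*, or DR, if $f(a+v)-f(a)\ge f(b+v)-f(b)$ whenever $a\le b$, $v\ge0$ and all four points lie in the cube. For $C^1$ functions this says that $\nabla f$ is antitone. For $C^2$ functions it says that all Hessian entries are non-positive. We study

$$\mathrm{OPT}=f(x^*)=\max_{x\in\mathcal P}f(x),\tag{P}$$

where $f:[0,1]^n\to\mathbb R_{\ge0}$ is $C^1$ and DR, and $\mathcal P\subseteq[0,1]^n$ is non-empty, compact, convex and down-closed. We assume $\mathrm{OPT}>0$. As in [1, 8], gradients may be queried anywhere in the cube, and $\mathcal P$ is given by a linear maximization oracle (LMO).

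With $n$ LMO calls we find the widths $\max_{x\in\mathcal P}x_i$. We delete coordinates of width zero, restrict $f$ to the box with these widths, and rescale. So we may assume that $\mathcal P$ contains all unit vectors, and hence $\mathbf 1/n$.

Throughout, $1/\varepsilon\ge10$ is an integer, $O(\cdot)$ hides absolute constants, and

$$k=\lceil\varepsilon^{-1}\ln(n/\varepsilon)\rceil,\qquad q_j=(1-\varepsilon)^j,\qquad q=(q_1,\dots,q_k).$$

Thus $q_k<\varepsilon/n$, and $1-q_j\ge\varepsilon\ge1/k$ for $j\in[k]$.

## 2 Motivating Examples

**Multilinear extensions.** A gradient of the multilinear extension of a set function can be estimated from one parallel batch of evaluations. The number of gradient queries therefore bounds the number of sequential rounds, known as the adaptivity [3].

**Objectives with large curvature.** For the coverage function $f(x)=1-\prod_i(1-x_i)$ on the cube, we have $L\ge n-1$, $D^2=n$ and $\mathrm{OPT}=1$. A bound with error $LD^2/K$ is vacuous until $K$ is of order $n^2$. A rate can thus depend heavily on $n$ even when $n$ does not appear in it.

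## 3 Properties Underlying the Optimal Ratio

Proofs for this section are in Appendix A.

### 3.1 Consequences of Concavity Along Non-negative Directions

Continuous DR functions are concave along non-negative directions. We use three standard consequences (compare [5, 12]).

**Lemma 1.** *Let $\varphi$ be non-negative, continuous and DR on the unit cube.*

1. *If $(1-\delta)a\le y\le a+\delta(\mathbf1-a)$ with $0<\delta<1$, then $\varphi(y)\ge(1-\delta)^2\varphi(a)$.*
2. *If $z$ lies in the cube and in $c\mathcal P$ with $c\ge1$, then $\varphi(z)\le c\max_{\mathcal P}\varphi$.*
3. *If $\varphi$ is $C^1$, then $\langle\nabla\varphi(z)_+,z\rangle\le\varphi(z)$ and $\langle\nabla\varphi(z)_-,\mathbf1-z\rangle\le\varphi(z)$.*

### 3.2 Nearly Balanced Functions

Write points of $[0,1]^{2k}$ as $z=(u,v)$. Put $\Delta w=(w,w)$ and $\mathbf e=(\mathbf1,\mathbf0)$. The *imbalance* of a function $J(u,v)$ is

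$$I_jJ(w)=(1-q_j)\,\partial_{u_j}J(\Delta w)-q_j\,\partial_{v_j}J(\Delta w),\qquad j\in[k].$$

We call $J$ *balanced* if every $I_jJ$ vanishes on $[0,1]^k$.

**Definition 1** ([8, Eq. (1.1)]). The constant $\chi$ is the infimum of $\max_{0\le w\le q}J(\Delta w)/J(\mathbf e)$. Here $k$ and the rational vector $q\in(0,1)^k$ are arbitrary. The function $J$ ranges over balanced rational polynomials that are strictly positive and have strictly negative Hessian entries on the cube.

Our proofs use only this definition and the known bound $\chi\le1/2$.

We return to the $k$ and $q$ of Section 1.1. Put $w(z)=q\odot u+(\mathbf1-q)\odot v$ and define the *level*

$$\ell(w)=1+\sum_j w_j/q_j,\qquad \ell(z)=\ell(w(z)).$$

It measures how far a point lies outside the box $w\le q$. Its maximum $\bar\ell$ satisfies $\bar\ell\le2^k$ and $\bar\ell=(n/\varepsilon)^{O(1)}$.

**Lemma 2 (Stability).** *Let $J$ be smooth and DR with $0\le J\le\ell$. Suppose $|I_jJ(w)|\le B(1+q_j\ell(w))$ for all $j$ and $w$. Then for $0<\delta\le1/k$,*

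$$\chi J(\mathbf e)\le\max_{0\le w\le q}J(\Delta w)+O(k\delta)+O(k^{12}\delta^{-4})\,B.$$

No power of $1/q_k$ appears in this bound, although $1/q_k>n$.

**Proof sketch.** We smooth $J$ along the diagonal, using in coordinate $j$ a radius of order $\min\{1,q_j\ell\}$. We then subtract the remaining imbalance. Both steps damage DR-submodularity. For this choice of radii, one explicit function repairs all the damage, and it is only $O(k^3)$ on the box $w\le q$.

To apply linear programming duality we pass to a grid. Let $\Gamma=\{0,1/N,\dots,1\}$ and $\Gamma_\circ=\Gamma\setminus\{0,1\}$. A *table* consists of:

- values $T:\Gamma^{2k}\to\mathbb R$ with $0\le T\le\ell$, all of whose second differences, mixed or repeated, are non-positive;
- slopes $\gamma(y)\in\mathbb R^{2k}$ for $y\in\Gamma_\circ^k$, where each $\gamma_a(y)$ lies between the forward and backward difference quotients of $T$ at $\Delta y$ in coordinate $a$.

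Tables form a polytope. Put $I_jT(y)=(1-q_j)\gamma_{u_j}(y)-q_j\gamma_{v_j}(y)$.

**Lemma 3.** *There are positive integers $N=(n/\varepsilon)^{O(1)}$ and $C=O(k^{24})$, a distribution $\mu$ on $\{w\in\Gamma^k:w\le q\}$, and a distribution $\nu$ on $[k]\times\Gamma_\circ^k\times\{\pm1\}$, such that every table satisfies*

$$\chi T(\mathbf e)\le\mathbb E_{w\sim\mu}T(\Delta w)+C\,\mathbb E_{(j,y,s)\sim\nu}\frac{s\,I_jT(y)}{1+q_j\ell(y)}+\frac{\varepsilon^2}2.\tag{1}$$

*They can be computed from $n$ and $\varepsilon$ by a rational linear program of size $\exp(O(\varepsilon^{-1}\log^2(n/\varepsilon)))$.*

### 3.3 Relation Between a Feasible Point and the Global Optimum

Let $x\in\mathcal P$ have all its entries in $\{0\}\cup[\varepsilon/n,1]$. Coordinate $i$ is in *class* $j$ if $q_j<x_i\le q_{j-1}$. For $w\in[0,1]^k$, let $x[w]$ be the vector that equals $w_j$ on class $j$ and vanishes where $x$ does. If $w\le q$, then $x[w]\le x$, so $x[w]\in\mathcal P$.

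Given a function $\varphi$, draw $(j,y,s)\sim\nu$ and define the random vector

$$G_i(\varphi,x)=\begin{cases}C s\,\dfrac{q_j}{x_i}\,\dfrac{\partial_i\varphi(x[y])}{1+q_j\ell(y)}&\text{if $i$ is in class $j$,}\\[2mm]0&\text{otherwise.}\end{cases}\tag{2}$$

It costs one gradient query.

**Proposition 1 (Local-global relation).** *Let $\varphi$ be non-negative, $C^1$ and DR on $[0,1]^n$, with $\varphi\le\mathrm{OPT}$ on $\mathcal P$. Let $x$ be as above, and let $o\in\mathcal P$ vanish wherever $x$ does. Then*

$$\chi\varphi(o)\le\mathbb E_{w\sim\mu}\,\varphi(x[w])+\langle\mathbb E\,G(\varphi,x),o-x\rangle+2\varepsilon\,\mathrm{OPT}.$$

## 4 Algorithms

It remains to make the linear term in Proposition 1 small in few steps. Proofs for this section are in Appendices B and C.

### 4.1 Weighted Mirror Ascent

Let $\mathcal P'=(1-\varepsilon)\mathcal P+(\varepsilon/n)\mathbf1$, a subset of $\mathcal P$. For weights $\lambda\ge0$, put

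$$V(\lambda)=\max_{x\in\mathcal P'}\langle\lambda,x\rangle,\qquad \mathcal D(x,x')=\sum_i\lambda_i\Big(x_i\ln\frac{x_i}{x'_i}-x_i+x'_i\Big).$$

> **Algorithm 1: Mirror$(\lambda,A,K)$**
>
> Set $x^1=(\varepsilon/n)\mathbf1$. For $t=1,\dots,K$:
>
> 1. Receive a feedback vector $g^t$ with $|g^t|\le A\lambda$.
> 2. Let $\Phi_t(x)=\langle g^t,x\rangle/(A\sqrt K)-\mathcal D(x,x^t)$.
> 3. Use Frank-Wolfe to find $x^{t+1}\in\mathcal P'$ with $\max_{o\in\mathcal P'}\langle\nabla\Phi_t(x^{t+1}),o-x^{t+1}\rangle\le V(\lambda)/K$.

This is entropic mirror ascent [4] with weighted coordinates. Step 3 does not query $f$.

**Lemma 4.** *Algorithm 1 makes $O(nK^2/\varepsilon)$ LMO calls. For every feedback sequence and every $o\in\mathcal P'$,*

$$\frac1K\sum_{t=1}^K\langle g^t,o-x^t\rangle\le\frac{(k+2)A\,V(\lambda)}{\sqrt K}.$$

### 4.2 The Two-Phase Algorithm

We need weights $\lambda$ that dominate the feedback while $V(\lambda)$ stays comparable to $\mathrm{OPT}$. Phase I finds a small base point $b$ such that $\lambda=\nabla f(b)_+$ has small $V(\lambda)$. Above $b$, all gradients are at most $\lambda$. Partial derivatives can still be very negative, so each round of Phase II sets aside the coordinates where this may happen.

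The parameters are

$$S=\lceil\log_2n\rceil,\quad K_0=4(k+2)^2,\quad\eta=\frac{\varepsilon}{1+SK_0},$$

$$\Lambda=\frac{k+1}{\varepsilon^2},\quad A=3C\Lambda,\quad K=\Big\lceil\Big(\frac{3(k+2)A}{\varepsilon\eta}\Big)^2\Big\rceil.$$

> **Algorithm 2: Two-Phase Mirror Ascent**
>
> **Phase I.** Set $b=(\eta/n)\mathbf1$ and $\lambda=\nabla f(b)_+$. Repeat $S$ times:
>
> 1. Run Mirror$(\lambda,1,K_0)$. In round $t$, update $b\leftarrow b+\eta x^t$, then feed back $g^t=\nabla f(b)_+$.
> 2. Set $\lambda\leftarrow g^{K_0}$.
>
> **Phase II.** Let $\varphi(z)=f(b+(1-2\varepsilon)z)$. Run Mirror$(\lambda,A,K)$. In round $t$:
>
> 3. Let $U_t$ be the set of $i$ such that, for some $m\in\{0,\dots,k\}$,
> $$\partial_i\varphi(\mathbf1\wedge2^mx^t)<-\Lambda\lambda_i(1+2^mx^t_i).$$
> 4. Let $\hat x^t$ be $x^t$ with the coordinates in $U_t$ set to zero.
> 5. Feed back $g^t_i=\lambda_i$ for $i\in U_t$, and $g^t_i=G_i(\varphi,\hat x^t)$ for $i\notin U_t$.
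>
> **Output** $X=b+(1-2\varepsilon)\hat x^t[w]$, with $t$ uniform in $[K]$ and $w\sim\mu$.

**Theorem 1.** *Algorithm 2 returns $X\in\mathcal P$ with*

$$\mathbb Ef(X)\ge(\chi-7\varepsilon)\,\mathrm{OPT}.$$

*It makes $k^{O(1)}$ gradient queries, no value queries, and $n\,k^{O(1)}$ LMO calls, where $k=\lceil\varepsilon^{-1}\ln(n/\varepsilon)\rceil$.*

**Proof sketch.** Each repetition in Phase I halves $V(\lambda)$, up to an additive term.

**Lemma 5.** *After Phase I, we have $b\in\varepsilon\mathcal P$, $\lambda=\nabla f(b)_+$ and $V(\lambda)\le3\,\mathrm{OPT}/\eta$.*

In Phase II, the coordinates set aside carry little weight, and on the others the feedback is bounded.

**Lemma 6.** *In every round of Phase II, $\sum_{i\in U_t}\lambda_ix^t_i\le\varepsilon\,\mathrm{OPT}$ and $|g^t|\le A\lambda$.*

The theorem follows by averaging Proposition 1 over the rounds and applying Lemma 4.

### 4.3 Two Consequences

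Since the dependence on $1/\varepsilon$ is polynomial, we can take $\varepsilon$ smaller than the gain from guessing two coordinates of an optimum. A *slice* of $\mathcal P$ is obtained by fixing at most two coordinates.

**Corollary 1.** *With $\mathrm{poly}(n)$ value and gradient queries and $\mathrm{poly}(n)$ linear maximizations over slices, one can find $X\in\mathcal P$ with $\mathbb Ef(X)\ge\big(\chi+\frac1{4n^2}\big)\mathrm{OPT}$.*

This is consistent with the hardness result of [8], which concerns a fixed excess over $\chi$.

**Corollary 2.** *A non-negative submodular set function can be maximized over a matroid with expected ratio $\chi-O(\varepsilon)$, using $\mathrm{poly}(n,1/\varepsilon)$ value queries in $\mathrm{poly}(\log n,1/\varepsilon)$ adaptive rounds. Only queries to the objective count toward the rounds.*

**Remarks on the cost.** Once $\mu$ and $\nu$ are stored, Algorithm 2 takes $\mathrm{poly}(n,1/\varepsilon)$ real-arithmetic and sampling operations. Computing them is a one-time cost that involves neither $f$ nor $\mathcal P$. This cost is quasi-polynomial in $n$ for fixed $\varepsilon$, and exponential in a power of $n$ at the accuracy used in Corollary 1. If it is counted, we do not improve on the running time of [8]. We have not optimized the exponents: the proof gives $O(k^{67})$ gradient queries, so the improvement is asymptotic.

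## 5 Related Work

**Approximation ratios.** The $1/e$ algorithm of [5] builds on measured continuous greedy [12]. Inequalities that compare $f(o)$ with a feasible value plus a linear term are studied in [14] and drive the results of [1, 2]. The hardness bounds $8/17$ [11] and $0.47044$ [2] use Vondrák's symmetry gap [15].

The closest work is Chen et al. [8]. From it we take the constant $\chi$, balanced functions, the substitution $o_iu_j+(1-o_i)v_j$, and the plan of repairing balance and then dualizing a finite program. Restoring submodularity by adding a strictly submodular function goes back to [15]. In [8], all small coordinates are scaled together and an intermediate range is omitted. We keep every scale and let the smoothing radius depend on the level. This gives both the polynomial bound on $C$ and the damping factor $1/(1+q_j\ell)$ in (2), on which Lemma 6 relies.

**Adaptivity.** Balkanski and Singer [3] showed that a constant ratio requires almost logarithmically many rounds, even for monotone functions under a cardinality constraint. Polylogarithmic adaptivity is known for matroid and packing constraints [7, 10]. The best non-monotone ratio we know of in that regime is $1/e-\varepsilon$ [10]. Phase I resembles the filtering steps of these algorithms in spirit.

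**Fixing two coordinates.** The lattice argument in Corollary 1 adapts the approximation of submodular functions by directed cuts due to Devanur et al. [9].

## 6 Conclusion

For every down-closed convex constraint, polylogarithmically many gradients suffice to come within any fixed distance of the optimal ratio, and polynomially many queries attain it. The numerical value of $\chi$ remains open. It would also be useful to describe $\mu$ and $\nu$ explicitly, since this would remove the preprocessing.

# Appendix

## A Proofs of the Properties

### A.1 Proof of Lemma 1

(1) The hypotheses give points $a'\ge a$ and $a''\le a\vee y$ in the cube with
$$a\vee y=(1-\delta)a+\delta a',\qquad y=(1-\delta)(a\vee y)+\delta a''.$$
Apply concavity and non-negativity on each of the two segments.

(2) Concavity on the segment from $0$ to $z$ gives $\varphi(z/c)\ge\varphi(z)/c$.

(3) For $z'$ comparable with $z$, we have $0\le\varphi(z')\le\varphi(z)+\langle\nabla\varphi(z),z'-z\rangle$. For the first bound, obtain $z'$ by lowering to $0$ the coordinates with positive derivative. For the second, raise to $1$ those with negative derivative. ∎

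### A.2 Proof of Lemma 2

**Step 1: smooth balanced functions.** We first show that every smooth, non-negative, balanced DR function $J'$ satisfies

$$\chi J'(\mathbf e)\le\max_{0\le w\le q}J'(\Delta w).\tag{3}$$

For any smooth functions $c_j$, the function $\sum_jc_j(w(z))(u_j-v_j)$ vanishes on the diagonal and has imbalance $c_j$. Any smooth function of $w(z)$ alone is balanced.

Approximate $J'$ in $C^3$ by rational polynomials $p$. Then $p-\sum_jI_jp(w(z))(u_j-v_j)$ is a balanced rational polynomial, and it tends to $J'$ in $C^2$. Put $W=\sum_jw_j$ and add $\tau(1+k^2-W^2)$ for a rational $\tau>0$. When $p$ is close enough to $J'$, the result is admissible in Definition 1. Letting $p\to J'$ and then $\tau\to0$ proves (3).

**Step 2: the repairing function.** Define

$$r_j=\frac{q_j\ell}{1+q_j\ell},\qquad H_{jl}=\frac{\ell}{r_jr_l}=\ell+\frac1{q_j}+\frac1{q_l}+\frac1{q_jq_l\ell},$$

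$$R(w)=\ell\cdot\big((k+1)^2-(W+1)^2\big)+\ell\ln(\bar\ell/\ell).$$

Then $R\ge0$. For $w\le q$ we have $\ell\le k+1$, so $R=O(k^3)$ there. Also

$$\partial_j\partial_lR=-2\ell-2(W+1)\Big(\frac1{q_j}+\frac1{q_l}\Big)-\frac1{q_jq_l\ell}\le-H_{jl}.$$

In the rest of this proof, $a\in\{u_j,v_j\}$ and $a'\in\{u_l,v_l\}$ are coordinates of $z$. Put $\pi_a=\partial_aw_j\in\{q_j,1-q_j\}$, and define $\pi_{a'}$ likewise. Then

$$\partial_a\partial_{a'}R(w(z))\le-\pi_a\pi_{a'}H_{jl}.\tag{4}$$

**Step 3: smoothing.** Let $\theta=\delta^2/k^3$. Fix a smooth density $\psi$ on $\mathbb R$ supported in $[0,1]$, and let $\xi\in[0,1]^k$ have independent entries with this density. Set

$$Z=(1-\delta)z+\theta\,\Delta\big(\xi\odot r(\ell(z))\big),\qquad J_1(z)=\mathbb EJ(Z).$$

Since $r_j\le\min\{1,q_j\ell\}$, we have $Z\le(1-\delta/2)\mathbf1$ and $\ell(Z)\le(1+\theta k)\ell(z)\le2\ell(z)$.

If $z=\Delta w$ with $w\le q$, then $Z$ is a diagonal point below $\Delta q$, because $\theta(k+1)\le\delta$. If $z=\mathbf e$, then Lemma 1(1) applies to $Z$. Hence

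$$\max_{w\le q}J_1(\Delta w)\le\max_{w\le q}J(\Delta w),\qquad J_1(\mathbf e)\ge(1-\delta)^2J(\mathbf e).\tag{5}$$

The Jacobian of $z\mapsto Z$ is entrywise non-negative and $J$ is DR. So the chain rule gives

$$\partial_a\partial_{a'}[J(Z)]\le\frac{\pi_a\pi_{a'}}{q_jq_l}\;\theta\sum_i\xi_i\,r_i''(\ell)\,(\partial_{u_i}J+\partial_{v_i}J)(Z).$$

Here $-2/\ell^2\le r_i''\le0$. Lemma 1(3) gives $\|\nabla J(Z)_-\|_1\le2J(Z)/\delta\le4\ell/\delta$. Therefore

$$\partial_a\partial_{a'}J_1\le\frac{8\theta}\delta\cdot\frac{\pi_a\pi_{a'}}{q_jq_l\ell}\le\frac{8\theta}\delta\,\pi_a\pi_{a'}H_{jl}.\tag{6}$$

**Step 4: the imbalance after smoothing.** Moving $(u_i,v_i)$ in the direction $(1-q_i,-q_i)$ does not change $\ell$. Thus

$$c_i(w):=I_iJ_1(w)=(1-\delta)\,\mathbb E\,I_iJ(Y),\qquad Y=(1-\delta)w+\theta\,\xi\odot r(\ell(w)).$$

In particular $|c_i|\le2B(1+q_i\ell)$. We claim that, for some $\beta=O(k^2\theta^{-2}B)$,

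$$|\partial_jc_i|\le\beta\,\frac{1+q_i\ell}{r_j},\qquad|\partial_j\partial_lc_i|\le\beta\,\frac{1+q_i\ell}{r_jr_l}.\tag{7}$$

By continuity it suffices to consider an interior point $w^0$, with level $\ell^0$ and radii $r^0$. Substitute

$$w=w^0+\theta r^0\odot\tau,\qquad Y=(1-\delta)w^0+\theta r^0\odot Y'.$$

Then $Y'$ has density

$$\prod_{m=1}^k\rho_m\,\psi\big(\rho_m(y'_m-(1-\delta)\tau_m)\big),\qquad\rho_m=\frac{r^0_m}{r_m(\ell(w))}=r_m^0+(1-r^0_m)\frac{\ell^0}{\ell(w)}.$$

The ratio $\ell(w)/\ell^0$ is affine in $\tau$, with coefficients $\theta r_j^0/(q_j\ell^0)\le1$. So at $\tau=0$ each $\rho_m$ equals $1$, and its first and second partial derivatives in $\tau$ are $O(1)$.

At $\tau=0$, each factor of the density therefore has $L^1$ norm $1$, and its first and second partial derivatives in $\tau$ have $L^1$ norm $O(1)$. By the product rule, those of the whole density have $L^1$ norm $O(k^2)$. They are supported on $y'\in[0,1]^k$, where $|I_iJ(Y)|\le2B(1+q_i\ell^0)$. Differentiating under the integral and using $\partial_{w_j}=(\theta r_j^0)^{-1}\partial_{\tau_j}$ proves (7).

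**Step 5: removing the imbalance.** Let $\Pi(z)=\sum_ic_i(w(z))(u_i-v_i)$. Then $|\Pi|\le4kB\ell$, and

$$|\partial_a\partial_{a'}\Pi|\le\pi_a\pi_{a'}\sum_i|\partial_j\partial_lc_i|+\pi_{a'}|\partial_lc_j|+\pi_a|\partial_jc_l|.$$

By (7) and $1+q_i\ell\le2\ell$, the first term is at most $2k\beta\pi_a\pi_{a'}H_{jl}$. For the second term, use $1+q_j\ell=q_j\ell/r_j$ and $q_j\le k\pi_a$. These bound it by $k\beta\pi_a\pi_{a'}H_{jl}$. The third term is symmetric. Hence

$$|\partial_a\partial_{a'}\Pi|\le4k\beta\,\pi_a\pi_{a'}H_{jl}.\tag{8}$$

Now put

$$J_2=J_1-\Pi+4kB\ell+(8\theta/\delta+4k\beta)\,R(w(z)).$$

This function is smooth and balanced, and $J_2\ge J_1\ge0$. It is DR by (4), (6) and (8). For $w\le q$,

$$J_2(\Delta w)\le J_1(\Delta w)+O(\delta)+O(k^{12}\delta^{-4})B.$$

Apply (3) to $J_2$. The lemma follows from (5) and $J(\mathbf e)\le\ell(\mathbf e)=k+1$. ∎

### A.3 Proof of Lemma 3

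Fix a table, and let

$$M=\max_{w\in\Gamma^k,\,w\le q}T(\Delta w),\qquad B=\max_{j,y}\frac{|I_jT(y)|}{1+q_j\ell(y)}.$$

**Step 1: interpolation.** Let $\hat T$ be the cellwise multilinear interpolant of $T$. Since $\ell$ is affine, $0\le\hat T\le\ell$. The derivative $\partial_a\hat T(z)$ is the expected difference quotient of $T$ in coordinate $a$, after the other coordinates are rounded independently to the grid. The roundings of comparable points can be coupled monotonically, so $\hat T$ is DR.

Let $\delta\le1/k$, $\sigma=\delta q_k/4$, $N\ge2/\sigma$ and $m_0=\lfloor\sigma N/2\rfloor$. Coordinatewise concavity gives $|\partial_a\hat T|\le\bar\ell/\sigma$ on $[\sigma,1-\sigma]^{2k}$.

Let $\zeta$ have a smooth density supported in $[0,1/N]^{2k}$, and define

$$\tilde T(z)=\mathbb E\hat T(z+\zeta),\qquad J(z)=\frac1{2m_0}\sum_{m=1}^{m_0}\tilde T\big((1-\delta)z+(\sigma+2m/N)\mathbf1\big).$$

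Every argument of $\hat T$ here lies in $[\sigma,1-\sigma]^{2k}$ and has level at most $\ell(z)+3\sigma k/q_k\le2\ell(z)$. So $J$ is smooth and DR, with $0\le J\le\ell$. Lemma 1(1) gives $2J(\mathbf e)\ge(1-\delta)^2T(\mathbf e)$.

**Step 2: values and imbalance on the diagonal.** Fix $w$. Put $y_m=(1-\delta)w+(\sigma+2m/N)\mathbf1$, and let $\lfloor y_m\rfloor$ be its rounding down to the grid. If $w\le q$, then $y_m\le q$, and so

$$2J(\Delta w)\le M+4k\bar\ell/(\sigma N).$$

For every $w$ and $1\le m\le m_0$, we have $\Delta y_{m-1}+\zeta\le\Delta\lfloor y_m\rfloor\le\Delta y_m+\zeta$. The constraints on the slopes therefore give

$$\nabla\tilde T(\Delta y_m)\le\gamma(\lfloor y_m\rfloor)\le\nabla\tilde T(\Delta y_{m-1}).$$

The gaps between the outer terms telescope over $m$. Hence the averages of $\gamma(\lfloor y_m\rfloor)$ and of $\nabla\tilde T(\Delta y_m)$ differ by at most $2\bar\ell/(\sigma m_0)$ in each coordinate. Consequently

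$$|I_jJ(w)|\le\Big(B+\frac{\bar\ell}{\sigma m_0}\Big)(1+q_j\ell(w)).$$

Apply Lemma 2 with $\delta$ a sufficiently small constant multiple of $\varepsilon^2/k$. Take $N$ to be a sufficiently large fixed power of $n/\varepsilon$. Using $T(\mathbf e)\le k+1$, we obtain

$$\chi T(\mathbf e)\le M+CB+\varepsilon^2/2,\qquad C=O(k^{12}\delta^{-4})=O(k^{24}).\tag{9}$$

**Step 3: duality.** The right side of (9) is the maximum over $(\mu,\nu)$ of the right side of (1). The difference of the two sides of (1) is affine in the table and affine in $(\mu,\nu)$, and both range over polytopes. By the minimax theorem, one pair $(\mu,\nu)$ works for all tables.

To compute such a pair without knowing $\chi$, replace $\chi$ in (1) by a variable $\alpha\in[0,1]$ and maximize $\alpha$. Dualizing the minimization over tables turns this into one rational linear program of size $N^{O(k)}$. Its optimum is at least $\chi$. Since $T(\mathbf e)\ge0$, its solution satisfies (1). ∎

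### A.4 Proof of Proposition 1

For $i$ in class $j$, put $o'_i=q_jo_i/x_i$. Put $o'_i=0$ where $x_i=0$. Then $(1-\varepsilon)o\le o'\le o$. Lemma 1(1) and $\chi\le1/2$ give

$$\chi\varphi(o)\le\chi\varphi(o')+\varepsilon\,\mathrm{OPT}.\tag{10}$$

Let $p(u,v)$ have entry $o'_iu_j+(1-o'_i)v_j$ for $i$ in class $j$, and entry $0$ where $x_i=0$. This linear map has non-negative coefficients, so $J=\varphi\circ p$ is DR. We have $J(\mathbf e)=\varphi(o')$ and $J(\Delta w)=\varphi(x[w])$. Moreover,

$$I_jJ(y)=\sum_{i\in\text{class }j}\partial_i\varphi(x[y])\,(o'_i-q_j)=\sum_{i\in\text{class }j}\frac{q_j}{x_i}\,\partial_i\varphi(x[y])\,(o_i-x_i).$$

Since $v_j\le w_j(z)/\varepsilon\le q_j\ell(z)/\varepsilon$, we have $p(z)\le o+(\ell(z)/\varepsilon)x$. Lemma 1(2) then gives $J\le(2\,\mathrm{OPT}/\varepsilon)\,\ell$.

So the grid values and diagonal gradients of $\varepsilon J/(2\,\mathrm{OPT})$ form a table. Apply (1) to it, multiply by $2\,\mathrm{OPT}/\varepsilon$, and use (10). ∎

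## B Proofs for the Algorithms

### B.1 Proof of Lemma 4

Write $V=V(\lambda)$ and $h=1/(A\sqrt K)$. If $V=0$, then $\lambda=0$ and there is nothing to prove. Expanding the stopping condition gives

$$h\langle g^t,o-x^t\rangle\le\mathcal D(o,x^t)-\mathcal D(o,x^{t+1})+\Big[h\langle g^t,x^{t+1}-x^t\rangle-\mathcal D(x^{t+1},x^t)\Big]+\frac VK.$$

Put $c_i=hg^t_i/\lambda_i$, with $c_i=0$ if $\lambda_i=0$. Then $|c_i|\le1/\sqrt K$. Maximizing the bracket over all positive vectors $x^{t+1}$ bounds it by

$$\sum_i\lambda_ix_i^t(e^{c_i}-1-c_i)\le\sum_i\lambda_ix^t_ic_i^2\le V/K.$$

Also $\mathcal D(o,x^1)\le V(\ln(n/\varepsilon)+1)\le kV$, and $\mathcal D\ge0$. Summing over $t$ gives $h\sum_t\langle g^t,o-x^t\rangle\le(k+2)V$, as claimed.

For the oracle count we use [13, Theorem 2]: on a concave objective with curvature constant $C_\Phi$, one of the first $m$ Frank-Wolfe iterates has gap $O(C_\Phi/m)$. All points of $\mathcal P'$ have entries at least $\varepsilon/n$, so

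$$C_{\Phi_t}\le\frac n\varepsilon\max_{x,x'\in\mathcal P'}\sum_i\lambda_i(x_i-x'_i)^2\le\frac{2nV}\varepsilon.$$

Each round therefore needs $O(nK/\varepsilon)$ LMO calls. ∎

### B.2 Proof of Lemma 5

At all times, $b$ is $\eta$ times a sum of at most $1+SK_0$ points of $\mathcal P$. Hence $b\in\varepsilon\mathcal P$.

The vector $b$ only increases. So within one repetition, $\lambda\ge g^1\ge\dots\ge g^{K_0}\ge0$, and the feedback is admissible. When $g^t$ is computed we have $b\ge\eta x^t$. Lemma 1(3) then gives $\langle g^t,x^t\rangle\le f(b)/\eta\le\mathrm{OPT}/\eta$.

By Lemma 4, every $o\in\mathcal P'$ satisfies

$$\langle g^{K_0},o\rangle\le\frac1{K_0}\sum_t\langle g^t,o\rangle\le\frac{V(\lambda)}2+\frac{\mathrm{OPT}}\eta.$$

This bounds the new value of $V$. Initially, $V(\lambda)\le\|\lambda\|_1\le n\,\mathrm{OPT}/\eta$, again by Lemma 1(3). After $S$ repetitions, $V(\lambda)\le(n2^{-S}+2)\,\mathrm{OPT}/\eta\le3\,\mathrm{OPT}/\eta$. ∎

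### B.3 Proof of Lemma 6

The map $z\mapsto b+(1-2\varepsilon)z$ sends $\mathcal P$ into $\mathcal P$, and sends the cube into $[b,(1-\varepsilon)\mathbf1]$. Together with Lemma 1(3), this gives

$$\varphi\le\mathrm{OPT}\text{ on }\mathcal P,\qquad\nabla\varphi\le\lambda,\qquad\|\nabla\varphi(z)_-\|_1\le\varphi(z)/\varepsilon.\tag{11}$$

Drop the index $t$ and put $z^m=\mathbf1\wedge2^mx$. Lemma 1(2) gives $\varphi(z^m)\le2^m\,\mathrm{OPT}$. If $i$ enters $U$ because of $m$, then $\lambda_ix_i\le(\partial_i\varphi(z^m))_-/(\Lambda2^m)$. Therefore

$$\sum_{i\in U}\lambda_ix_i\le\sum_{m=0}^k\frac{\varphi(z^m)}{\varepsilon\Lambda2^m}\le\frac{(k+1)\,\mathrm{OPT}}{\varepsilon\Lambda}=\varepsilon\,\mathrm{OPT}.$$

Next let $(j,y,s)$ be the draw used in (2), and take $m=\lceil\log_2\ell(y)\rceil\le k$. Since $y\le\ell(y)q$, we have $\hat x[y]\le z^m$. For $i\notin U$ in class $j$, we have $2^mx_i\le2\ell(y)q_j/(1-\varepsilon)\le3q_j\ell(y)$. Hence

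$$\lambda_i\ge\partial_i\varphi(\hat x[y])\ge\partial_i\varphi(z^m)\ge-3\Lambda\lambda_i(1+q_j\ell(y)).\tag{12}$$

Substituting in (2) gives $|g_i|\le3C\Lambda\lambda_i$. Every other entry of $g$ is $0$ or $\lambda_i$. ∎

### B.4 Proof of Theorem 1

The output is feasible because $\hat x^t[w]\in\mathcal P$ and $b\in\varepsilon\mathcal P$.

Let $o=(1-\varepsilon)x^*+(\varepsilon/n)\mathbf1\in\mathcal P'$. The point $b+(1-2\varepsilon)o$ lies between $(1-3\varepsilon)x^*$ and $x^*+3\varepsilon(\mathbf1-x^*)$. So Lemma 1(1) gives $\chi\varphi(o)\ge(\chi-3\varepsilon)\mathrm{OPT}$.

Let $\hat o^t$ be $o$ with the coordinates in $U_t$ set to zero. By (11) and Lemma 6,

$$\chi\varphi(o)\le\chi\varphi(\hat o^t)+\sum_{i\in U_t}\lambda_io_i\le\chi\varphi(\hat o^t)+\sum_{i\in U_t}\lambda_i(o_i-x^t_i)+\varepsilon\,\mathrm{OPT}.$$

Apply Proposition 1 to $\hat x^t$ and $\hat o^t$. This yields

$$(\chi-6\varepsilon)\,\mathrm{OPT}\le\mathbb E_{w\sim\mu}\,\varphi(\hat x^t[w])+\big\langle\mathbb E[g^t\mid x^t],\,o-x^t\big\rangle.$$

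Take expectations and average over $t$. The first term becomes $\mathbb Ef(X)$. By Lemmas 4, 5 and 6, the second is at most $3(k+2)A\,\mathrm{OPT}/(\eta\sqrt K)\le\varepsilon\,\mathrm{OPT}$. This proves the ratio.

Finally, $A=O(k^{27})$ and $1/\eta=O(k^4)$, so $K=O(k^{66})$. Phase I uses $1+SK_0$ gradients, and each round of Phase II uses $k+2$. The LMO count follows from Lemma 4. ∎

## C Proofs of the Consequences

### C.1 Proof of Corollary 1

Let $\theta=1/(12n^2)$. Round $(1-\theta)x^*+(\theta/n)\mathbf1$ down to multiples of $\theta/n$, and call the result $o$. Then $o\in\mathcal P$, and Lemma 1(1) gives $f(o)\ge(1-2\theta)\mathrm{OPT}$.

For $i,j\in[n]$, let $z^{ij}$ minimize $f$ over the points of the cube with $z_i=o_i$ and $z_j=o_j$. The vector $\bigwedge_jz^{ij}$ is at most $o$ and agrees with $o$ in coordinate $i$. Hence $o=\bigvee_i\bigwedge_jz^{ij}$.

By submodularity and non-negativity, both $f(a\vee a')$ and $f(a\wedge a')$ are at most $f(a)+f(a')$. So $f(o)\le\sum_{i,j}f(z^{ij})$, and some pair satisfies $m:=f(z^{ij})\ge f(o)/n^2$.

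Run Algorithm 2 with $\varepsilon=\theta/7$ on every non-empty slice whose fixed values are multiples of $\theta/n$. There are polynomially many such slices. Evaluate the outputs and return the best.

On the slice that fixes $z_i=o_i$ and $z_j=o_j$, the function $f-m$ is non-negative on the whole remaining cube. Algorithm 2 uses only gradients, so it behaves identically on $f$ and $f-m$. Its expected value on this slice is therefore at least

$$m+(\chi-\theta)(f(o)-m)\ge\Big(\chi-\theta+\frac1{2n^2}\Big)f(o)\ge\Big(\chi+\frac1{2n^2}-3\theta\Big)\mathrm{OPT}.$$

The last coefficient equals $\chi+1/(4n^2)$. ∎

### C.2 Proof of Corollary 2

Delete the loops of the matroid. Let $f$ be the multilinear extension of the set function $F$, and let $\mathcal P$ be the matroid polytope. Randomized pipage rounding [15] turns any $x\in\mathcal P$ into an independent set of expected value at least $f(x)$, without querying $F$. In particular, the continuous and discrete optima agree. The LMO does not query $F$ either.

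In one round, compute $F_0=\max_{|E|\le1}F(E)\le\mathrm{OPT}$. By subadditivity, all values of $F$ lie in $[0,nF_0]$. Put $\zeta=\varepsilon F_0/(Cn)$.

Estimate each gradient by averaging sampled marginal gains and adding $\zeta/2$ to every entry. By Hoeffding's inequality, one round of $\mathrm{poly}(n,1/\varepsilon)$ queries gives an estimate $d$ with

$$\nabla f\le d\le\nabla f+\zeta\mathbf1,$$

and the total failure probability over the run can be made at most $\varepsilon$. For the analysis, replace any failed estimate by the true gradient. This changes the expected output value by at most $\varepsilon\,\mathrm{OPT}$. We adapt the two phases as follows.

*Phase I.* Start from $\lambda=d(b)_+$. In each repetition, use $g^t=g^{t-1}\wedge d(b)_+$ with $g^0=\lambda$. These vectors decrease, and they lie between $\nabla f(b)_+$ and $\nabla f(b)_++\zeta\mathbf1$. Since $n\zeta\le\mathrm{OPT}/\eta$, the proof of Lemma 5 gives $\lambda\ge\nabla f(b)_+$ and $V(\lambda)\le6\,\mathrm{OPT}/\eta$.

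*Phase II.* Use the estimates to define $U_t$. They are upper bounds, so every member of $U_t$ also satisfies the exact condition, and the first part of Lemma 6 holds. Outside $U_t$, the lower bound in (12) holds up to $\zeta$. Clip the estimated derivative in (2) to the interval $[-3\Lambda\lambda_i(1+q_j\ell(y)),\lambda_i]$. The clipped value is within $\zeta$ of the true one, and $|g^t|\le A\lambda$ still holds.

The linear term in Appendix B.4 thus changes by at most $Cn\zeta\le\varepsilon\,\mathrm{OPT}$, and the bound from Lemma 4 at most doubles. We obtain the ratio $\chi-O(\varepsilon)$ with one adaptive round per gradient query. ∎
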